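\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\half}{\tfrac12}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{On the necessity of MMSE estimation\\ in writing on dirty paper:\\ Costa needs Wiener}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every dirty-paper code that approaches the capacity of a linear Gaussian channel with Gaussian interference has the MMSE estimator built into it. Under an input covariance constraint, we deduce exactly when one precoder can be lossless on several channels in two settings: two channels whose signal spaces are covered by the interference, and any family $Y=H(X+S)+Z$ with nonsingular input and interference covariances. For scalar fading known only to the receiver, we find the dirty-paper capacity when the best state has at most twice the capacity of the worst. We also show that Costa's linear assignment is strictly suboptimal when fades can be arbitrarily deep.
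\end{abstract}

\section{Introduction}

Forney \cite{F} explained why an MMSE factor $\alpha$ appears in the lattice scheme of Erez and Zamir \cite{EZ}, and argued that the mod-$\Lambda$ architecture cannot reach capacity without it. On the ordinary Gaussian channel such a statement has to be tied to an architecture, since Shannon's random codes use no estimator. The same scheme, however, also proves Costa's theorem \cite{C83,ESZ} that interference known to the transmitter costs nothing. There $\alpha$ is used by the \emph{transmitter}, which must therefore know the channel. Could some other code avoid this?

We show that none can. On any linear Gaussian channel with Gaussian interference, every capacity-approaching dirty-paper code conveys Costa's auxiliary variable to the receiver, with the MMSE coefficient and no other (Theorem 2).

This leads to our main result, Theorem 5, which says when Costa's theorem survives uncertainty about the channel. In the two settings named in the abstract, the input must split into streams such that all receivers that hear a stream have MMSE estimators with the same response to the interference. One mod-$\Lambda$ precoder per stream then suffices. For a family $Y=H(X+S)+Z$, this means that the channels can differ only by switching common eigenmodes on and off.

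Finally we study the price of not knowing $\alpha$ on a scalar fading channel. Theorem 6 gives the exact capacity for every fading law whose best state has at most twice the capacity of its worst, fast fading included. It also shows that Costa's linear assignment is never optimal under Rayleigh fading.

Dirty-paper coding for several possible receivers was studied by Khisti \emph{et al.} \cite{KELW}, who proved a loss when the receivers see independent interferences. General inner bounds appear in \cite{PS,NEC}. For fading channels, linear assignment was developed in \cite{BB,ZKL,VV} and shown to be optimal in certain limits of the SNR; its optimality at finite SNR was left open there. Our converses use transport inequalities, as do those of Polyanskiy and Wu \cite{PW} for interference channels.

\section{Precoding for linear Gaussian channels}

Consider the real channel
$$Y=HX+BS+Z,$$
with input $X\in\R^p$ and interference $S\in\R^q$. The interference and noise are independent iid standard Gaussian sequences, and the input covariance is at most $I$. Other covariances, with nonsingular noise, are absorbed into $H$ and $B$. The capacity without interference is $C=\half\log\det(I+HH^T)$ nats. A \emph{family} is a set of pairs $(H,B)$ with the same $p$ and $q$.

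\subsection{Precoders and Gaussian limits}

A block of $N$ symbols is a matrix with $N$ columns, written in boldface. Put
$$[\Vb,\Wb]=\tfrac1N\E[\Vb\Wb^T],\qquad \|\Vb\|^2=\tr[\Vb,\Vb].$$
A \emph{precoder} consists of a random variable $M$ independent of $\Sb$, and a possibly random map from $(M,\Sb)$ to an input with $[\Xb,\Xb]\preceq I$. Here $M$ is the message together with any shared dither. The noise is independent of $(M,\Sb,\Xb)$.

A sequence of precoders is \emph{lossless} on a channel if $I(M;\Yb)/N\to C$. It is \emph{universal} for a family if it is lossless on every member. Limits are taken along the sequence, and $\Vb\approx\Wb$ means $\|\Vb-\Wb\|\to0$.

By Fano's inequality, capacity-approaching codes are lossless. Conversely, a precoder creates a memoryless channel with input $M$, to which random coding applies. Thus a finite family with a common value of $C$ has compound capacity $C$ exactly when it has a universal sequence of precoders.

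In this section, plain letters denote the \emph{Gaussian model}, in which $X,S,Z$ are independent and standard Gaussian. Let $\Pi$ be the orthogonal projection onto the row space of $H$, and define
$$A=H^T(I+HH^T)^{-1},\qquad F=AB,\qquad U=\Pi X+FS .$$
Thus $A$ is the MMSE estimator of $X$ from $HX+Z$, the matrix $F=\Pi F$ is its response to the interference, and $U$ is Costa's auxiliary variable. The estimation error
$$E=U-AY=\Pi X-A(HX+Z)$$
is independent of $(S,Y)$. Its covariance on the row space is $(I+H^TH)^{-1}$. Taking entropies on that space gives the familiar identity \cite{C83,Yu}
\begin{equation}\label{costa}
I(U;Y)-I(U;S)=h(\Pi X)-h(E)=C .
\end{equation}
For an arbitrary precoder we define $\Ub$ and $\Eb$ by the same linear formulas.

We use three standard facts. The first is the maximum-entropy bound $h(\Wb)\le\frac N2\log\det(2\pi e[\Wb,\Wb])$.

Second, let $\Yb=\Vb+\Zb$, where $\Vb$ has finite energy and $\Zb$ is standard Gaussian and independent of $(\Vb,\Omega)$. Then $\hat\Zb=\E[\Zb\mid\Omega,\Yb]$ is minus the score of $\Yb$ given $\Omega$. Put $J=[\hat\Zb,\hat\Zb]$. De Bruijn's identity and Stam's inequalities \cite{Stam} give
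\begin{align}
h(\Yb+\sqrt t\,\Zb'\mid\Omega)-h(\Yb\mid\Omega)&\le\tfrac{Nt}2\tr J,\label{db}\\
h(\Yb\mid\Omega)&\ge\tfrac N2\log\det(2\pi eJ^{-1}).\label{stam}
\end{align}
Here and below $\Zb'$ is fresh standard Gaussian noise. The form (\ref{stam}) follows from the usual one applied to $J^{1/2}\Yb$, with Jensen's inequality over $\Omega$.

Third, if $\gamma$ is a Gaussian law with covariance at most $I$, then Talagrand's inequality \cite{T} bounds the quadratic Wasserstein distance by the divergence: $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$.

\subsection{Mod-lattice precoding for a family of channels}

Call a family \emph{compatible} if there are vectors $v_1,\dots,v_m$ with $\sum_iv_iv_i^T=I$ such that, for each $i$, the row vector $v_i^TF$ has the same value $f_i$ on all channels with $Hv_i\ne0$. We think of $v_i$ as the direction of stream $i$.

We begin with sufficiency. Let $G(\Lambda)$ denote the normalized second moment of a lattice $\Lambda\subset\R^N$. There are lattices with $2\pi eG(\Lambda)\to1$ \cite{ZF}.

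\begin{theorem}[Mod-$\Lambda$ precoding]
For a compatible family and any lattice $\Lambda$, there is one precoder such that, on every channel of the family,
$$\tfrac1NI(M;\Yb)\ge C-\tfrac m2\log2\pi eG(\Lambda).$$
\end{theorem}

\emph{Proof}. We apply the argument of \cite{EZ,F} to each stream. Scale $\Lambda$ so that its Voronoi region has unit energy per dimension. Let $M_1,\dots,M_m$ be independent row vectors, uniform on that region, and send
$$\Xb=\sum_iv_i\Xb_i,\qquad \Xb_i=M_i-f_i\Sb\bmod\Lambda .$$
Given $\Sb$, the $\Xb_i$ are independent and uniform, so $[\Xb,\Xb]=I$.

Fix a channel. Let $a=\{i:Hv_i\ne0\}$, and let $V$ have columns $v_i$, $i\in a$. Then $H\Xb=HV\Xb_a$ and $HVV^TH^T=HH^T$. Hence $V^TA$ is the linear MMSE estimator of $\Xb_a$ from $H\Xb+\Zb$. Its error $\Eb_a$ has second-moment matrix $(I+V^TH^THV)^{-1}$, whose determinant is $e^{-2C}$. Compatibility gives $M_a-V^TA\Yb=\Eb_a\bmod\Lambda$, row by row. Therefore
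$$h(M_a\mid\Yb)\le h(\Eb_a\bmod\Lambda)\le h(\Eb_a)\le\tfrac{N|a|}2\log2\pi e-NC .$$
Subtract this from $h(M_a)=-\frac{N|a|}2\log G(\Lambda)$. \qed

\subsection{Every lossless precoder uses the MMSE estimator}

In the mod-$\Lambda$ scheme, $\Ub$ is the output of a quantizer for the interference, and the receiver recovers $\Ub$. We now show that both features are forced.

\begin{theorem}[Necessity of MMSE estimation]
Let a sequence of precoders be lossless on $(H,B)$.

(a) The second moments of $(\Pi\Xb,\Sb,\Zb)$ tend to those of the Gaussian model, and $[\Xb,\Xb]\Pi\to\Pi$.

(b) For every $p\times q$ matrix $F'$, the minimum mean squared error per symbol in estimating $\Pi\Xb+F'\Sb$ from $(M,\Yb)$ tends to
$$\tr\,(F'-F)\operatorname{Cov}(S\mid Y)(F'-F)^T .$$
This is zero if and only if $F'=F$.

(c) There is a sequence $\eta\to0$ such that $\tilde\Ub=\Ub+\eta\Zb'$ satisfies
$$I(\Ub;\tilde\Ub\mid M)\le N\,I(U;S)+o(N).$$
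\end{theorem}

Part (c) says that, given $M$, the block $\Ub$ has no more than the rate of an ideal quantizer for $\Sb$. The proof has four steps.

1. \emph{The output is Gaussian in the limit.} Since $M$ is independent of $\Sb$,
\begin{align*}
I(M;\Yb)&=I(M;\Yb\mid\Sb)-I(M;\Sb\mid\Yb)\\
&\le h(H\Xb+\Zb\mid\Sb)-h(\Zb)-I(M;\Sb\mid\Yb).
\end{align*}
Put $\Xi=[\Xb,\Sb]$. Subtracting $H\Xi\Sb$ and using the maximum-entropy bound,
$$h(H\Xb+\Zb\mid\Sb)-h(\Zb)\le\tfrac N2\log\det\big(I+H([\Xb,\Xb]-\Xi\Xi^T)H^T\big)\le NC .$$
Losslessness makes each inequality tight to within $o(N)$, and forces $I(M;\Sb\mid\Yb)=o(N)$. In particular $H(I-[\Xb,\Xb]+\Xi\Xi^T)H^T\to0$. Both $I-[\Xb,\Xb]$ and $\Xi\Xi^T$ are positive semidefinite, so (a) follows.

Tightness also gives $h(\Sb,\Yb)=Nh(S,Y)+o(N)$. By (a), neither $h(\Yb)$ nor $h(\Sb\mid\Yb)$ exceeds its Gaussian value by more than $o(N)$. Hence
\begin{equation}\label{ent}
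h(\Yb)=Nh(Y)+o(N),\qquad h(\Sb\mid M,\Yb)=Nh(S\mid Y)+o(N).
\end{equation}

2. \emph{The best estimate of the interference is linear.} Put $K=I+HH^T+BB^T$ and $L=B^TK^{-1}$, so that $\E[S\mid Y]=LY$. Let $\Omega$ be any side information with
\begin{equation}\label{side}
h(\Sb\mid\Omega,\Yb)\ge Nh(S\mid Y)-o(N).
\end{equation}
The error covariance of $\E[\Sb\mid\Omega,\Yb]$ is at most that of $L\Yb$, which tends to $\operatorname{Cov}(S\mid Y)\succ0$. By (\ref{side}), its determinant is at least $\det\operatorname{Cov}(S\mid Y)-o(1)$. The two error covariances therefore have the same limit, and orthogonality gives $\E[\Sb\mid\Omega,\Yb]\approx L\Yb$.

The definition of $\Eb$ gives $\Zb+H\Eb=(I+HH^T)^{-1}(\Yb-B\Sb)$, or equivalently
\begin{equation}\label{id}
\Zb=K^{-1}\Yb-H\Eb-(I+HH^T)^{-1}B(\Sb-L\Yb).
\end{equation}
Thus (\ref{side}) implies
\begin{equation}\label{score}
\E[\Zb\mid\Omega,\Yb]\approx K^{-1}\Yb-H\,\E[\Eb\mid\Omega,\Yb].
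\end{equation}

3. \emph{The receiver knows the estimation error.} Let $\hat\Zb$ and $\hat\Eb$ be conditional means given $(M,\Yb)$. By (\ref{ent}) we may take $\Omega=M$ in (\ref{score}). Since $[\hat\Eb,\Yb]=[\Eb,\Yb]\to0$,
\begin{equation}\label{norm}
\|\hat\Zb\|^2=\tr K^{-1}+\|H\hat\Eb\|^2+o(1).
\end{equation}

We obtain a lower bound by adding a little noise, a device used for ordinary good codes in \cite{PSS}. Let $\Yb_t=\Yb+\sqrt t\,\Zb'$. By (a) and (\ref{ent}), the divergence of $\Yb$ from its Gaussian model is $o(N)$. By data processing the same holds for $\Yb_t$, so $h(\Yb_t)=Nh(Y_t)+o(N)$. As in Step 1, $I(M;\Yb_t)\le NC_t$, where $C_t=\half\log\det(I+HH^T/(1+t))$. Now (\ref{db}) gives
$$\tfrac t2\liminf\|\hat\Zb\|^2\ge\half\log\det(I+tK^{-1})+C-C_t .$$
Dividing by $t/2$ and letting $t\to0$,
$$\liminf\|\hat\Zb\|^2\ge\tr K^{-1}+\tr HH^T(I+HH^T)^{-1}.$$
The last trace is $\lim\|H\Eb\|^2$. Comparison with (\ref{norm}) shows that $H\hat\Eb\approx H\Eb$.

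Since $H$ is injective on its row space, $\hat\Eb\approx\Eb$. Thus $\hat\Ub=A\Yb+\hat\Eb$ is a function of $(M,\Yb)$ with $\hat\Ub\approx\Ub$. By Step 2, the error in estimating $\Ub+(F'-F)\Sb$ is then $\approx(F'-F)(\Sb-L\Yb)$. This proves (b).

4. \emph{The quantizer is ideal.} Choose $\eta\to0$ so slowly that $\|\Ub-\hat\Ub\|/\eta\to0$. Then
\begin{equation}\label{small}
I(\Ub;\tilde\Ub\mid M,\Yb)\le h(\tilde\Ub-\hat\Ub)-h(\eta\Zb')\le\frac{N\|\Ub-\hat\Ub\|^2}{2\eta^2}=o(N).
\end{equation}
By data processing $I(\Sb;\tilde\Ub\mid M,\Yb)=o(N)$, so (\ref{side}) holds for $\Omega=(M,\tilde\Ub)$. By (\ref{score}) and Step 3,
$$\E[\Zb\mid M,\tilde\Ub,\Yb]\approx K^{-1}\Yb-H\Eb .$$
In the Gaussian model, (\ref{id}) shows that $K^{-1}Y-HE=\E[Z\mid U,Y]$. This is minus the score of $Y$ given $U$, so its covariance is $\operatorname{Cov}(Y\mid U)^{-1}$. Hence (\ref{stam}) gives $h(\Yb\mid M,\tilde\Ub)\ge Nh(Y\mid U)-o(N)$. Using (\ref{small}) and (\ref{ent}),
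\begin{align*}
I(\Ub;\tilde\Ub\mid M)&\le h(\Yb\mid M)-h(\Yb\mid M,\tilde\Ub)+o(N)\\
&\le N\big(h(Y)-C-h(Y\mid U)\big)+o(N).
\end{align*}
By (\ref{costa}) this is (c), and Theorem 2 is proved. \qed

\medskip
\textbf{Remark 1} (the role of the interference). If $B=0$, then $F=0$, and (b) says only that the receiver learns the part of the codeword that it hears. On the scalar channel $Y=X+S+Z$ with any positive interference power, (b) says that the receiver learns $X+\beta S$ for exactly one $\beta$, namely $\alpha=\mathrm{SNR}/(1+\mathrm{SNR})$. \qed

\subsection{Universal precoders}

A precoder that is lossless on two channels contains two ideal quantizers of the same source. We now ask how their errors can be correlated.

For one channel, put
$$D=(I+F^TF)^{-1},\qquad \hat\Sb=DF^T\Ub,\qquad \Wb=\Sb-\hat\Sb .$$
In the Gaussian model $\hat S=\E[S\mid U]$, and $W$ has covariance $D$. Note that
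\begin{equation}\label{w}
D^{-1}\Wb=\Sb-F^T\Xb .
\end{equation}
We also write $\tilde\Sb=DF^T\tilde\Ub$, so that $\tilde\Sb\approx\hat\Sb$.

Let $\Sb'$ be a $q\times N$ block defined jointly with the precoder. Call it \emph{blind} if
$$\E\,W_2^2\big(\operatorname{law}(\Sb'\mid M),\operatorname{law}(\Sb)\big)=o(N).$$
This property depends only on the joint law of $(M,\Sb')$, and is preserved under $\approx$. By conditional optimal coupling, it means that $\Sb'\approx\Sb^\circ$ for some standard Gaussian $\Sb^\circ$ independent of $M$.

The first lemma says that no blind block matches the quantizer output better than the true interference does.

\begin{lemma}[Best match]
If the precoders are lossless on $(H,B)$ and $\Sb'$ is blind, then
$$\limsup\,\tr[\Sb'-\Sb,F^T\Ub]\le0 .$$
\end{lemma}

\emph{Proof}. We may assume that $\Sb'$ is exactly standard Gaussian and independent of $M$. Draw the noise in $\tilde\Ub$ independently of everything else. Data processing and Theorem 2(c) give
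\begin{equation}\label{cell}
h(\Sb'\mid M,\tilde\Ub)\ge h(\Sb')-I(\Ub;\tilde\Ub\mid M)\ge\tfrac N2\log\det(2\pi eD)-o(N).
\end{equation}
By the maximum-entropy bound and the arithmetic--geometric mean inequality,
$$\tr D^{-1}[\Sb'-\tilde\Sb,\Sb'-\tilde\Sb]\ge q-o(1).$$
With $\Sb$ in place of $\Sb'$, the left side tends to $q$, by Theorem 2(a). Since $[\Sb',\Sb']=[\Sb,\Sb]$, the difference of the two traces is $-2\tr[\Sb'-\Sb,F^T\tilde\Ub]$. Finally, $\tilde\Ub\approx\Ub$. \qed

\medskip
The second lemma uses an ideal quantizer to produce blind blocks.

\begin{lemma}[Blind perturbations]
Let the precoders be lossless on $(H,B)$. Let $\Zb^\circ$ be fresh iid Gaussian noise of covariance $\Delta\succeq0$. Suppose that $q\times q$ matrices $R_1,R_2$ satisfy
$$R_2DR_2^T+\Delta\succeq R_1DR_1^T,\qquad R_1(I-D)R_1^T+R_2DR_2^T+\Delta=I .$$
Then $\Sb'=R_1\hat\Sb+R_2\Wb+\Zb^\circ$ is blind.
\end{lemma}

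The second condition just says that $S'$ has covariance $I$ in the Gaussian model.

\emph{Proof}. Inequality (\ref{cell}) holds for $\Sb$ itself, and the second-moment matrix of $\Sb-\tilde\Sb$ tends to $D$. So, given $(M,\tilde\Ub)$, the average divergence of $\Sb-\tilde\Sb$ from the iid $\mathcal N(0,D)$ law is $o(N)$. Talagrand's inequality provides an iid $\mathcal N(0,D)$ block $\Wb^\circ$, independent of $(M,\tilde\Ub)$, with $\Sb\approx\tilde\Sb+\Wb^\circ$. We construct it independently of $\Zb^\circ$.

Then $\Sb'\approx R_1\tilde\Sb+R_2\Wb^\circ+\Zb^\circ$. Jointly with $M$, the right side has the same law as
$$R_1(\tilde\Sb+\Wb^\circ)+\Zb^{\circ\circ},$$
where $\Zb^{\circ\circ}$ is fresh Gaussian noise of covariance $R_2DR_2^T+\Delta-R_1DR_1^T$. This block is $\approx R_1\Sb+\Zb^{\circ\circ}$, which is standard Gaussian and independent of $M$. \qed

\medskip
Now let one sequence of precoders be lossless on channels 1 and 2. We perturb $\Sb$ using quantizer 2, and test the result against quantizer 1. Since $F_1^T\Ub_1=F_1^T\Xb+F_1^TF_1\Sb$, Theorem 2(a) for the two channels gives
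\begin{equation}\label{cross}
[\Sb,F_1^T\Ub_1]\to F_1^TF_1,\qquad [F_2^T\Xb,F_1^T\Ub_1]\to F_2^TF_1 .
\end{equation}
Let $D$ refer to channel 2. Fix any matrix $\Theta$ with $\Theta+\Theta^T\succ0$, and a small $\delta>0$. We use two perturbations.

1. \emph{Move within the cells of quantizer 2.} Take $R_1=I$, $R_2=I-\delta\Theta D^{-1}$, and
$$\Delta=D-R_2DR_2^T=\delta(\Theta+\Theta^T)+O(\delta^2)\succeq0 .$$
By Lemma 4 and (\ref{w}), the block $\Sb-\delta\Theta(\Sb-F_2^T\Xb)+\Zb^\circ$ is blind. Lemma 3 and (\ref{cross}) give
$$\tr\Theta(F_1^TF_1-F_2^TF_1)\ge0 .$$

2. \emph{Inflate the cells of quantizer 2.} Take $R_1=I-\delta\Theta$, $R_2=R_1+\delta\Theta D^{-1}$ and $\Delta=0$. Then
$$R_2DR_2^T-R_1DR_1^T=\delta(\Theta+\Theta^T)+O(\delta^2)\succeq0 .$$
By (\ref{w}), the resulting block is $\Sb-\delta\Theta F_2^T\Xb$. Its covariance in the Gaussian model is $\Phi=I+\delta^2\Theta F_2^TF_2\Theta^T$. Multiplying $R_1$ and $R_2$ on the left by $\Phi^{-1/2}$, we see that $\Phi^{-1/2}(\Sb-\delta\Theta F_2^T\Xb)$ is blind. Lemma 3 and (\ref{cross}) give $-\delta\tr\Theta F_2^TF_1+O(\delta^2)\le0$, and hence
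$$\tr\Theta F_2^TF_1\ge0 .$$

The antisymmetric part of $\Theta$ is arbitrary, and its symmetric part is any positive definite matrix. We conclude that
\begin{equation}\label{pair}
F_2^TF_1\ \text{is symmetric, and}\quad 0\preceq F_2^TF_1\preceq F_1^TF_1 .
\end{equation}
In two broad cases this condition is also sufficient.

\begin{theorem}[Costa's theorem for a family of channels]
Consider the following properties of a family:

(i) it is compatible;

(ii) it has a universal sequence of precoders;

(iii) every ordered pair of its channels satisfies (\ref{pair}).

\noindent Always (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). The three are equivalent in each of these cases.

(a) There are two channels, and $\operatorname{range}H_j\subseteq\operatorname{range}B_j$ for $j=1,2$.

(b) There are any number of channels, and $B=HB_0$ for one matrix $B_0$ of rank $p$.

\noindent In case (b), they hold if and only if the matrices $H^TH$ are all diagonal in one orthonormal basis, and each diagonal position takes at most one nonzero value over the family.
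\end{theorem}

\emph{Proof}. The two implications have been proved above. It remains to derive (i) from (iii).

(a) Put $\Gamma_j=F_j^TF_j$ and $\Gamma_0=F_2^TF_1$. By (iii), the matrix on the right below is defined and has the same Gram matrix as $(F_1\ F_2)$. So there is an isometry $O:\R^p\to\R^{3q+p}$ with
$$O\,(F_1\ \ F_2)=\begin{pmatrix}\Gamma_0^{1/2}&\Gamma_0^{1/2}\\(\Gamma_1-\Gamma_0)^{1/2}&0\\0&(\Gamma_2-\Gamma_0)^{1/2}\\0&0\end{pmatrix}.$$
Its rows $v_i^T$ satisfy $\sum v_iv_i^T=I$. For each $i$, either $v_i^TF_1=v_i^TF_2$ or one of these is zero. The range of $F_j=A_jB_j$ contains that of $A_jH_j$, which is the row space of $H_j$. Thus $v_i^TF_j=0$ implies $H_jv_i=0$, and the pair is compatible.

(b) Here $F_j=\Psi_jB_0$, where $\Psi_j=I-(I+H_j^TH_j)^{-1}$. Since $B_0$ has a right inverse, (iii) says that $\Psi_k\Psi_j$ is symmetric and at most $\Psi_j^2$. So the symmetric matrices $\Psi_j$ commute, and have a common orthonormal eigenbasis. Any two eigenvalues $\psi,\psi'\ge0$ on one basis vector satisfy $\psi\psi'\le\min(\psi^2,\psi'^2)$. Hence they are equal or one is zero, which is the stated condition. Conversely, under that condition the basis vectors serve as the $v_i$. \qed

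\medskip
\textbf{Remark 2} (the estimators need not be equal). Let two receivers see $Y_j=h_j^TX+b_jS+Z_j$, with scalar $S$ and $b_j>0$. Let $h_1,h_2\in\R^2$ have equal nonzero lengths and angle $\theta$. By Theorem 5(a), a common message can be sent at the interference-free rate if and only if
$$0\le\cos\theta\le\min(b_1/b_2,\,b_2/b_1).$$
At $60^\circ$ the interference gains may differ by a factor of two at no cost. At any obtuse angle there is a loss. The common and private streams used here are a lattice form of the auxiliaries in \cite{PS,NEC}. \qed

\medskip
\textbf{Remark 3} (no perfect rateless dirty-paper code). Let one receiver hear half of a codeword, and another hear all of it at the lower SNR that gives the same capacity. Thus $H_1=(h_1\ \ 0)$ and $H_2=h_2I$, with $1+h_1^2=(1+h_2^2)^2>1$. Without interference, one code serves both at capacity \cite{ETW}. With white interference of any positive power added at the input, Theorem 5(b) shows that no code does. \qed

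\medskip
\textbf{Remark 4} (what remains open). Outside cases (a) and (b), we have only the two implications. For example, take three single-antenna receivers with $q=1$, whose vectors $F_j$ have unit length and inner products $F_1^TF_2=F_1^TF_3=0.7$, $F_2^TF_3=0$. Then (iii) holds. But (i) fails, since it implies $(F_1-F_2)^T(F_1-F_3)\ge0$. We do not know whether (ii) holds. \qed

\section{Writing on fading paper}

We now ask how much is lost when the transmitter does not know the noise level. Consider the scalar channel
$$Y=X+S+\sqrt T\,Z,$$
with average input power $P>0$ and iid Gaussian interference of variance $Q>0$. The state $T>0$ is known only to the receiver. It is constant on blocks of $\ell$ symbols and iid across blocks. After division by the fading gain, this is the ergodic model of \cite{ZKL}; $\ell=1$ is real fast fading and $\ell=2$ is complex fast fading. We assume $\E\log(1+1/T)<\infty$.

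\subsection{Linear assignment and capacity}

The Gelfand--Pinsker rate $I(U;Y\mid T)-I(U;S)$ is achievable for any auxiliary $U$ and input $X$ that meet the power constraint \cite{GP,EK}. A \emph{linear assignment} takes the scalars $(U,X,S)$ jointly Gaussian. We allow $X$ to be correlated with $S$.

Put $V=X+S$, $x=\operatorname{Var}(S\mid U)$, $y=\operatorname{Var}(V\mid U)$ and $v=\operatorname{Var}V$. The best rate of a linear assignment is
\begin{equation}\label{RG}
R_G=\max\ \half\,\E\log\frac{x\,(v+T)}{Q\,(y+T)},
\end{equation}
where the maximum is over $0\le x\le Q$ and $0\le y\le v$ with
\begin{equation}\label{pow}
(\sqrt x-\sqrt y)^2+(\sqrt{Q-x}-\sqrt{v-y})^2\le P .
\end{equation}
Indeed, the left side of (\ref{pow}) is a lower bound on $\E X^2$, by Cauchy--Schwarz. It is attained by
\begin{equation}\label{lin}
S=\sqrt{Q-x}\,U+\sqrt x\,U_0,\qquad V=\sqrt{v-y}\,U+\sqrt y\,U_0,
\end{equation}
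with $U,U_0$ independent and standard Gaussian.

\begin{theorem}[Fading dirty-paper capacity]
For every $\ell\ge1$:

(a) If $0<a\le T\le b$ and $1+P/a\le(1+P/b)^2$, then the capacity is $R_G$.

(b) If $T$ is unbounded, then the capacity is strictly greater than $R_G$.
\end{theorem}

Part (a) covers, for example, every fading law with SNR between 10 and 20 dB, or between 20 and 40 dB. Part (b) covers Rayleigh, Rician and Nakagami fading.

The converse rests on the following lemma. It is an integrated, conditional form of the dimensional evolution variational inequality for the heat flow \cite{EKS}. We include a proof.

\begin{lemma}[Transport bound]
Let $S,V\in\R^\ell$ have energies $Q$ and $v$ per dimension, with $\E|V-S|^2\le\ell P$ and $h(S\mid U)$ finite. Let $Z$ be standard Gaussian and independent of $(U,S,V)$. Put $V_t=V+\sqrt t\,Z$ and $r(t)=\frac1\ell\big(h(S\mid U)-h(V_t\mid U)\big)$. Then for every $\tau>0$,
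$$\int_0^\tau e^{r(t)}dt\le g_\tau(v):=2\sqrt{Q(v+\tau)}-v-Q+P .$$
\end{lemma}

\emph{Proof}. First condition on a value of $U$. Let $m(t)$ be the maximum of $\E\langle V_t,S\rangle$ over all couplings of the two laws. For $t>0$, the theorems of Brenier and McCann \cite[Chs.~2 and 4]{V} give a convex $\varphi$ whose gradient carries $V_t$ to $S$, with
$$m(t)=\E\varphi(V_t)+\E\varphi^*(S),\qquad h(S)-h(V_t)=\E\log\det\nabla^2\varphi(V_t).$$
The Hessian is taken pointwise almost everywhere.

For $s<t$, Fenchel's inequality gives $m(s)\le\E\varphi(V_s)+\E\varphi^*(S)$. Hence
$$m(t)-m(s)\ge\E\varphi(V_t)-\E\varphi(V_s)\ge0 .$$
For $s>0$, the middle term is the integral of the nonnegative function $z\mapsto\E\varphi(z+\sqrt{t-s}\,Z)-\varphi(z)$ against the density of $V_s$. Divide by $t-s$ and let $s\uparrow t$. Fatou's lemma, the arithmetic--geometric mean inequality and Jensen's inequality give, for almost every $t$,
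$$m'(t)\ge\half\E\tr\nabla^2\varphi(V_t)\ge\tfrac\ell2\,e^{(h(S)-h(V_t))/\ell}.$$

Since $m$ is nondecreasing, $\int_0^\tau m'\le m(\tau)-m(0)$. Moreover $m(0)\ge\E\langle V,S\rangle$ and $m(\tau)\le(\E|S|^2\,\E|V_\tau|^2)^{1/2}$. Now average over $U$, using Jensen and Cauchy--Schwarz, to get
$$\tfrac\ell2\int_0^\tau e^{r(t)}dt\le\ell\sqrt{Q(v+\tau)}-\E\langle V,S\rangle .$$
The power constraint gives $2\E\langle V,S\rangle\ge\ell(v+Q-P)$. \qed

\subsection{Proof of the capacity theorem}

Let $(x,y,v)$ attain (\ref{RG}). The choice $(Q,Q,P+Q)$ has positive rate, so $x>0$ and $y<v$. Also $x<Q$. Otherwise, lowering $x$ by $\varepsilon$ would cost $O(\varepsilon)$ in rate and save power of order $\sqrt\varepsilon$. Spending that power on $v$ would gain rate of order $\sqrt\varepsilon$. In case (a), the same argument shows that $y>0$.

We prove (a) in three steps.

1. \emph{A comparison law for the noise variance.} Put
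$$k_0=\sqrt{x/y},\qquad k_1=\sqrt{(Q-x)/(v-y)},\qquad\kappa=k_0/k_1 .$$
The rate increases with $v$, so (\ref{pow}) is active. Its gradient vanishes only if $k_0=k_1=1$, which would give $P=0$. So there is a Lagrange multiplier $\lambda>0$ with
\begin{equation}\label{kkt}
\frac1x=\lambda\Big(\frac1{k_1}-\frac1{k_0}\Big),\quad \E\frac1{y+T}=\lambda(k_0-k_1),\quad \E\frac1{v+T}=\lambda(1-k_1).
\end{equation}
In particular $k_1<1<k_0$.

Define $\tau>0$ by $y+\tau=x/k_1^2$, so that $v+\tau=Q/k_1^2$. Let $r_0(t)=\half\log\frac x{y+t}$. Direct calculation from (\ref{pow}) and (\ref{kkt}) gives
\begin{equation}\label{g}
\int_0^\tau e^{r_0(t)}dt=g_\tau(v)=2/\lambda,\qquad g_\tau'(v)=k_1-1 .
\end{equation}
Thus $\nu(dt)=\frac\lambda2e^{r_0(t)}dt$ is a probability law on $[0,\tau]$.

Under $\nu$, the variable $\rho=\sqrt{y+t}$ is uniform on $[\rho_0,\kappa\rho_0]$, where $\rho_0=\sqrt y$. Write $w(t)=1/(y+t)$. The mean of $w$ given $\rho\in[c,d]$ is $1/(cd)$. With (\ref{kkt}), this shows that
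$$\E_\nu w=\frac1{\kappa y}=\E\,w(T).$$

2. \emph{The true law is less spread out than $\nu$.} Define $\bar t\in[a,b]$ by $w(\bar t)=\E w(T)$, so that $y+\bar t=\kappa y$. Since $1/(v+t)$ is a concave function of $w(t)$, we have $\E\frac1{v+T}\le\frac1{v+\bar t}$. By (\ref{kkt}), this says $(v-y)(1-k_1)\le\kappa y(k_0-1)$. Therefore
\begin{align*}
P&=y(k_0-1)^2+(v-y)(1-k_1)^2\\
&\le y(k_0-1)(\kappa-1)=\bar t\,(k_0-1)\le b(\kappa-1).
\end{align*}
The hypothesis of (a) is equivalent to $b\le2a+aP/b$. Hence
$$\kappa(y+a)=y+\bar t+\kappa a\ge y+2a+aP/b\ge y+b .$$

Split the range of $\rho$ at $(y+a)/\rho_0$, which lies in that range because $a\le\bar t$. The two conditional means of $w$ are $1/(y+a)$ and $1/(\kappa(y+a))$. The variable $w(T)$ lies between them, and has the same mean as $w$ under $\nu$. Let $f$ be convex. Bounding it by its chord between these two points, and then applying Jensen's inequality on each part, we obtain
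\begin{equation}\label{cx}
\E f(w(T))\le\E_\nu f(w).
\end{equation}

3. \emph{No code does better.} Apply the usual Gelfand--Pinsker converse \cite{GP,EK} to the fading blocks, with outputs $(Y_i,T_i)$ and auxiliaries $(M,Y^{i-1},T^{i-1},S_{i+1}^n)$. Absorb the block index into the auxiliary. The capacity is then at most the supremum of $\frac1\ell\big(I(U;Y\mid T)-I(U;S)\big)$. Here $S,X\in\R^\ell$, $\E|X|^2\le\ell P$, and $(U,S,X)$ is independent of $(T,Z)$. We may assume $I(U;S)<\infty$.

Take any such choice. Let $v'$ be the energy per dimension of $X+S$, and let $r$ be as in Lemma 7. By the maximum-entropy bound, its rate exceeds $R_G$ by at most
\begin{equation}\label{excess}
\half\E\log\frac{v'+T}{v+T}+\E\,(r-r_0)(T).
\end{equation}
By (\ref{kkt}), the first term is at most $\frac\lambda2(1-k_1)(v'-v)$.

For each $u$, the entropy power $n_u(t)=\exp\big(\frac2\ell h(V_t\mid U=u)\big)$ is concave in $t$ \cite{C85}. So $w\,n_u(1/w-y)$ is positive and concave in $w$. Up to a constant, $r-r_0$ is the average over $u$ of $-\half\log\big(w\,n_u(1/w-y)\big)$, and is therefore convex in $w$. Now (\ref{cx}), the inequality $z\le e^z-1$ and Lemma 7 give
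$$\E(r-r_0)(T)\le\E_\nu(r-r_0)\le\frac\lambda2\int_0^\tau e^{r(t)}dt-1\le\frac\lambda2g_\tau(v')-1 .$$
By (\ref{g}) and the concavity of $g_\tau$, this is at most $\frac\lambda2(k_1-1)(v'-v)$. So (\ref{excess}) is at most zero, which proves (a).

\medskip
For (b), keep the joint law (\ref{lin}), but discard the sign of $U$ when $U$ is large. That is, let $U'=U$ if $|U|\le d$ and $U'=|U|$ otherwise. By the chain rule, replacing $U$ by $U'$ increases the Gelfand--Pinsker rate by
\begin{equation}\label{gain}
\E\Big[1_{\{|U|>d\}}\big(\chi(\gamma_T|U|)-\chi(\gamma|U|)\big)\Big],\qquad \gamma_T^2=\frac{v-y}{y+T},\quad\gamma^2=\frac{Q-x}x>0 .
\end{equation}
Here $\chi(z)$ is the conditional entropy of a fair sign sent with amplitude $z$ in unit Gaussian noise. It is decreasing, and $\log\chi(z)\sim-z^2/2$ as $z\to\infty$.

Since $T$ is unbounded, $\gamma_T\le\gamma/2$ with some probability $p_0>0$. For all large $u$ we have $p_0\chi(\gamma u/2)>\chi(\gamma u)$. So (\ref{gain}) is positive for large $d$. Using this choice independently in each of the $\ell$ coordinates proves (b). \qed

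\medskip
\textbf{Remark 5} (why deep fades matter). In a deep fade, $Y$ says less about $U$ than $S$ does, so a linear assignment earns a negative rate. Identifying distant values of $U$ recovers part of that loss at an exponentially smaller cost. Reduction mod $\Lambda$ is such an identification. This suggests that under deep fading the modulo operation raises the rate, in addition to simplifying the code. \qed

\end{document}
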